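# A short proof of the error bounds for linear complementarity problems of strong $SDD_1$ matrices and strong $SDD_1$-$B$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geng and Sun obtained error bounds for linear complementarity problems of strong $SDD_1$ matrices with positive diagonal entries and of strong $SDD_1$-$B$ matrices. Both bounds are derived here, with the same hypotheses and constants, from a single one-sided estimate whose proof uses at most two rows of the matrix. No earlier bound for an inverse and no theory of $M$-matrices or $H$-matrices is needed. The argument also gives a refined constant that never exceeds the original one.

**Keywords:** linear complementarity problems; error bound; strong $SDD_1$ matrices; strong $SDD_1$-$B$ matrices; maximum principle

**Mathematics Subject Classification:** 15A60, 65G50, 90C33

## 1. Introduction

Linear complementarity problems provide a common model for quadratic programs, bimatrix games and discretized free boundary problems [1]. Given $A\in R^{n\times n}$ and $q\in R^n$, the problem $LCP(A,q)$ asks for a vector $x$ with

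$$x\ge 0,\qquad Ax+q\ge 0,\qquad x^T(Ax+q)=0. \tag{1.1}$$

If $A$ is a $P$-matrix, that is, if its principal minors are all positive, then (1.1) has exactly one solution $x^*$. In that case Chen and Xiang [2] proved that, for every $x\in R^n$,

$$\|x-x^*\|_\infty\le \max_{d\in[0,1]^n}\|A_D^{-1}\|_\infty\,\|\min\{x,Ax+q\}\|_\infty, \tag{1.2}$$

where $D=\operatorname{diag}(d_i)$, $A_D=I-D+DA$, and the minimum is componentwise.

The maximum in (1.2) has been estimated in terms of the entries of $A$ for many classes, among them $B$-matrices [3, 4] and $B$-Nekrasov matrices [5]. Geng and Sun [6, Theorems 1 and 2] treated strong $SDD_1$ matrices with positive diagonal entries and strong $SDD_1$-$B$ matrices. Their proof, the only earlier one known to us, follows the scheme of [4, 5]. It shows that $A_D$ is again strong $SDD_1$, applies the inverse bound of Wang, Song and Gao [7], and removes $d$ from the resulting fractions, case by case, with two scalar inequalities (see [8]). Their second theorem also needs a factorization of $A_D$ and an estimate from [3] for the inverse of a rank-one perturbation of $I$.

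The proof in this paper needs none of these steps. It rests on two observations. First, if a convex combination of two numbers is at most $1$, then one of them is at most $1$. This removes $d$ before any fraction is formed. Second, if a vector has nonnegative sum and all its entries are at most $K$, then all its entries are at least $-(n-1)K$. A one-sided estimate therefore proves both theorems. The whole argument consists of Lemma 1 and the short deductions of Theorems 1 and 2 from it.

The remaining ingredients are classical. Reading the row of a largest component is the argument behind Varah's bound [9]. Comparison matrices and the use of a second row go back to Ostrowski [10] and, for the latter, also Brauer [11]. Two-row bounds that respect the zero pattern appear in Kolotilina [12] and in [7]. The first observation is related to a theorem of Dussault and Gilbert [13], by which the maximum in (1.2) is attained at a vertex of the cube. None of these results is used in the proofs.

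## 2. Preliminaries

This section recalls the two classes and proves the only lemma. Let $n\ge2$, $N=\{1,\dots,n\}$ and $e=(1,\dots,1)^T$. Inequalities between vectors are componentwise. For $A=(a_{ij})\in R^{n\times n}$ and $S\subseteq N$, put

$$\overline S=N\setminus S,\qquad r_i^S(A)=\sum_{l\in S\setminus\{i\}}|a_{il}|,\qquad r_i(A)=r_i^N(A).$$

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

**Definition 1.** [7] *The matrix $A$ is strong $SDD_1$ with respect to $S$ if*

- (i) $|a_{ii}|>r_i(A)$ whenever $i\in S$ and $r_i^{\overline S}(A)=0$;
- (ii) $|a_{jj}|>r_j(A)$ whenever $j\in\overline S$;
- (iii) $\big(|a_{ii}|-r_i^S(A)\big)|a_{jj}|>r_i^{\overline S}(A)\,r_j(A)$ whenever $i\in S$, $j\in\overline S$ and $a_{ij}\ne0$.

**Definition 2.** [6] *Let $r_i^+=\max\{0,\ a_{ij}: j\ne i\}$ and write*

$$A=B^++C,\qquad B^+=(b_{ij})=(a_{ij}-r_i^+),\qquad C=(r_1^+,\dots,r_n^+)^Te^T. \tag{2.1}$$

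*The matrix $A$ is strong $SDD_1$-$B$ with respect to $S$ if $B^+$ has positive diagonal entries and is strong $SDD_1$ with respect to $S$.*

Let $A$ be strong $SDD_1$ with respect to $S$, with positive diagonal entries. Abbreviate

$$r_i=r_i(A),\qquad p_i=a_{ii}-r_i^S(A),\qquad s_i=r_i^{\overline S}(A).$$

Let $T=\overline S\cup\{i\in S:s_i=0\}$ be the set of indices in (i) and (ii), and let $E$ be the set of pairs $(i,j)$ in (iii). The constant of [6, Theorem 1] is

$$K(A)=\max\left\{\max_{i\in T}\frac1{\min\{a_{ii}-r_i,1\}},\ \max_{(i,j)\in E}\eta_{ij}\right\},$$

where a maximum over an empty set is omitted, and

$$\eta_{ij}=\frac{a_{jj}\left(\frac{p_i}{\min\{p_i,1\}}+\frac{s_i}{\min\{a_{jj},1\}}\right)}{p_ia_{jj}-s_ir_j}
=\frac{a_{jj}\max\{p_i,1\}+s_i\max\{a_{jj},1\}}{p_ia_{jj}-s_ir_j}. \tag{2.2}$$

By (iii), the denominator is positive, and hence so is $p_i$. The set $T$ is nonempty, since $T=N$ when $\overline S=\emptyset$. Thus $K(A)\ge1$.

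**Lemma 1.** *Let $A$ be strong $SDD_1$ with respect to $S$, with positive diagonal entries, and let $d\in[0,1]^n$. If $u\in R^n$ satisfies $(I-D+D\langle A\rangle)u\le e$, then $u\le K(A)e$.*

*Proof.* Row $k$ of the hypothesis says that a convex combination of $u_k$ and $(\langle A\rangle u)_k$ is at most $1$. Hence, for every $k$,

$$u_k\le1\qquad\text{or}\qquad a_{kk}u_k\le1+\sum_{l\ne k}|a_{kl}|u_l. \tag{2.3}$$

Let $u_i$ be a largest entry of $u$. Since $K(A)\ge 1$, we may assume $u_i>1$, so the second alternative holds for $k=i$. If $i\in T$, it gives $(a_{ii}-r_i)u_i\le1$, and $u_i\le K(A)$ by (i) or (ii).

Otherwise $i\in S$ and $s_i>0$. Among the $j\in\overline S$ with $a_{ij}\ne0$, choose one with $u_j$ largest. Then (2.3) for $k=i$ and $k=j$ gives

$$p_iu_i\le1+s_iu_j,\qquad a_{jj}u_j\le\max\{a_{jj},1\}+r_ju_i. \tag{2.4}$$

The second inequality holds under either alternative, because $r_ju_i\ge0$. Adding $a_{jj}$ times the first inequality to $s_i$ times the second, we get

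$$(p_ia_{jj}-s_ir_j)\,u_i\le a_{jj}+s_i\max\{a_{jj},1\}.$$

By (2.2), $u_i\le\eta_{ij}\le K(A)$. □

## 3. Error bound for strong $SDD_1$ matrices

The first bound of Geng and Sun follows by applying Lemma 1 to a vector of absolute values. Here and in Section 4, to prove $\|A_D^{-1}\|_\infty\le c$ it suffices to show that $\|A_Dx\|_\infty\le1$ implies $\|x\|_\infty\le c$. This implication also proves that $A_D$ is invertible, since it forces the kernel to be bounded.

**Theorem 1.** ([6, Theorem 1]) *Let $A\in R^{n\times n}$ be strong $SDD_1$ with respect to $S$, with positive diagonal entries. Then $A_D$ is invertible for every $d\in[0,1]^n$, and*

$$\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le K(A). \tag{3.1}$$

*Proof.* Let $\|A_Dx\|_\infty\le1$. By the triangle inequality, for every $k$,

$$(1-d_k+d_ka_{kk})|x_k|-d_k\sum_{l\ne k}|a_{kl}||x_l|\le|(A_Dx)_k|\le1.$$

Lemma 1 with $u=(|x_1|,\dots,|x_n|)^T$ gives $\|x\|_\infty\le K(A)$. □

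**Remark 1.** The constant can be refined by keeping the two alternatives for $k=j$ apart in (2.4). If $u_j\le1$, then $p_iu_i\le1+s_i$. Otherwise $a_{jj}u_j\le1+r_ju_i$, and the same elimination gives $(p_ia_{jj}-s_ir_j)u_i\le a_{jj}+s_i$. So Lemma 1 and Theorem 1 hold with $K(A)$ replaced by

$$K_0(A)=\max\left\{1,\ \max_{i\in T}\frac1{a_{ii}-r_i},\ \max_{(i,j)\in E}\frac{1+s_i}{p_i},\ \max_{(i,j)\in E}\frac{a_{jj}+s_i}{p_ia_{jj}-s_ir_j}\right\}.$$

Since $(1+s_i)/p_i=(a_{jj}+s_ia_{jj})/(p_ia_{jj})$, formula (2.2) shows that the last two fractions are at most $\eta_{ij}$. Hence $K_0(A)\le K(A)$. The second and fourth terms of $K_0(A)$ make up the bound for $\|A^{-1}\|_\infty$ in [7].

**Example 1.** Take the matrix of [6, Example 1],

$$A=\begin{pmatrix}4&0&3.5\\5&7&1\\0&0.1&6\end{pmatrix},\qquad S=\{1,2\}.$$

Formula (2.2) gives $K(A)=\eta_{13}=45/23.65\approx1.903$ (the value reported in [6] is $1.28$), while $K_0(A)=9/8$. For $d=(1,0,0)$, the first row of $A_D^{-1}$ is $(1/4,\,0,\,-7/8)$. So $9/8$ is the exact value of the maximum in (3.1).

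## 4. Error bound for strong $SDD_1$-$B$ matrices

Lemma 1 places no sign condition on $u$. The second bound follows by applying it to $x$ itself.

**Theorem 2.** ([6, Theorem 2]) *Let $A\in R^{n\times n}$, $n\ge2$, be strong $SDD_1$-$B$ with respect to $S$, and let $B^+$ be as in (2.1). Then $A_D$ is invertible for every $d\in[0,1]^n$, and*

$$\max_{d\in[0,1]^n}\|(I-D+DA)^{-1}\|_\infty\le(n-1)K(B^+). \tag{4.1}$$

*Proof.* Let $\|A_Dx\|_\infty\le1$. Replacing $x$ by $-x$ if necessary, assume $e^Tx\ge0$. Then $Cx\ge0$, so

$$(I-D+DB^+)x=A_Dx-DCx\le e.$$

The matrix $B^+$ has positive diagonal and nonpositive off-diagonal entries, so $B^+=\langle B^+\rangle$. Lemma 1 gives $x_k\le K(B^+)$ for all $k$. Using $e^Tx\ge0$ again,

$$-x_k\le\sum_{l\ne k}x_l\le(n-1)K(B^+).$$

As $n\ge2$, it follows that $\|x\|_\infty\le(n-1)K(B^+)$. □

**Remark 2.** In both theorems, $\det A_D$ is continuous and nonzero on $[0,1]^n$ and equals $1$ at $d=0$, so it is positive throughout. Its values at the nonzero vertices are the principal minors of $A$. Thus the proofs also show that $A$ is a $P$-matrix, and (1.2) applies.

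**Remark 3.** By Remark 1, (4.1) also holds with $K_0(B^+)$ in place of $K(B^+)$. Suppose that $A$ is a $B$-matrix, that is, $\beta_k=b_{kk}-r_k(B^+)>0$ for all $k$, and put $\beta=\min_k\beta_k$. For any $S$, with $p_i,s_i,r_j,E$ formed from $B^+$, every $(i,j)\in E$ satisfies

$$p_i=\beta_i+s_i\ge\min\{\beta,1\}(1+s_i),\qquad p_ib_{jj}-s_ir_j=\beta_ib_{jj}+s_i\beta_j\ge\beta(b_{jj}+s_i).$$

Hence $A$ is strong $SDD_1$-$B$ with respect to $S$, and

$$(n-1)K_0(B^+)\le\frac{n-1}{\min\{\beta,1\}}.$$

The right side is the bound of García-Esnaola and Peña [3]. If all $b_{kk}\le1$, then $K_0(B^+)=K(B^+)$ by (2.2). This recovers the comparison in [6, Theorem 3], once the factor $n-1$ missing from its printed right side is restored.

**Example 2.** Let $A=I+t\,e_1e^T$, where $t>0$ and $e_1$ is the first unit vector. Then $B^+=I$ and $K(B^+)=1$. The first row of $A^{-1}=I-\frac{t}{1+t}e_1e^T$ has absolute sum

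$$\frac{1+(n-1)t}{1+t},$$

which tends to $n-1$ as $t\to\infty$. So the factor $n-1$ in (4.1) cannot be replaced by a smaller number depending only on $n$.

## 5. Conclusions

The error bounds of Geng and Sun for strong $SDD_1$ matrices with positive diagonal entries and for strong $SDD_1$-$B$ matrices both follow from Lemma 1, applied to $|x|$ in the first case and to $\pm x$ in the second. The same argument yields the invertibility of $I-D+DA$, the $P$-matrix property and the refined constant $K_0$.
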